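# Finite Convergence of Adaptive C&CG for Robust Dispatch with Curtailment: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wei proposed an adaptive column-and-constraint generation (AC&CG) algorithm for robust generation dispatch with decision-dependent uncertainty. Their main theorem asserts that it finds an optimal solution in finitely many iterations. As stated, the theorem is false: with two renewable generators, the algorithm can stop at a suboptimal point or run forever. The cause is a clipping constraint that ignores the uncertainty budgets. We replace that one constraint by an explicit shrinking formula and prove the full conclusion, for the same model and under the same assumption. The proof needs no duality, redundancy elimination or case analysis of degeneracy. It also covers the unmodified algorithm whenever its stored scenarios are admissible at an optimal decision.

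## Nomenclature

| Symbol | Meaning |
|---|---|
| DDU, RG | Decision-dependent uncertainty, renewable generator |
| $N_w,\ T,\ m$ | Number of RGs, number of periods, $m=N_wT$ |
| $h$ | Half-widths of the forecast intervals, $h>0$ |
| $\Gamma_S,\ \Gamma_T$ | Spatial and temporal budgets, both nonnegative |
| $x,\ \xi$ | Thermal schedule and reserves, curtailment caps |
| $\hat w,\ w$ | RG output before and after the caps |

The vectors $\hat w,w,\xi$ are measured from the forecast. Minima and maxima of vectors are componentwise.

## I. Introduction

An operator who caps renewable output in advance changes the set of outputs that can occur in real time. A worst-case scenario found under one set of caps may be impossible under another, so the C&CG method of Zeng and Zhao [2] does not apply directly. Chen and Wei [1] proposed to store the constraints active at a worst case. These define a scenario that moves affinely with the caps, which is then clipped to the permitted output range. Their Theorem 1 claims finite convergence to an optimum. (Statements about [1] refer to its arXiv text.)

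Other methods move the scenario differently. Zeng and Wang [3] and R. Zhang et al. [4] put the optimality conditions of a linear program over a polyhedral DDU set into the master problem. The set in [1] is generally nonconvex, and [4] restricts the caps in order to work with a polyhedron. Box sets can be parametrized by a fixed cube [5]. Y. Zhang, Su and Liu [6] describe general DDU sets through coupling maps, such as the Euclidean projection.

This paper makes two contributions.

1) **A short proof of the corrected theorem.** With clipping replaced by shrinking, AC&CG is finite and exact for the whole model of [1]. The master problem remains a mixed-integer quadratic program (MIQP).

2) **Necessity of a correction.** The proof of Lemma B1(a) in [1] takes for granted that a clipped scenario belongs to the uncertainty set. This can fail, and so can both optimality and termination. Hence no proof of the unmodified statement exists.

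Storing active constraints is the idea of [1], and the argument that a repeated scenario closes the gap is from [2]. The two conditions we impose on the scenario map appear in [6, Lemma 1]. Our formula is the familiar soft-thresholding operation, used for projection onto an $\ell_1$ ball in [7]. We take an explicit threshold that handles all the overlapping budgets at once.

Section II recalls the model, and Section III gives the algorithm and the theorem. Section IV presents the counterexamples, and Section V concludes.

## II. Mathematical Formulation

### A. Decision-dependent uncertainty set

Index the RG–period pairs by $i=1,\dots,m$. The caps range over $\Xi=[-h,h]$, and the uncertainty set of [1] is

$$
\mathcal W(\xi)=\{\min(\hat w,\xi):\hat w\in\mathcal U\},\qquad
\mathcal U=\Big\{a:\sum_{i\in I}\frac{|a_i|}{h_i}\le\Gamma_I\ \ \forall I\in\mathcal I\Big\}. \tag{1}
$$

The family $\mathcal I$ consists of the singletons (budget $1$), the pairs sharing a period (budget $\Gamma_S$), and the pairs sharing an RG (budget $\Gamma_T$).

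In [1], $\hat w=w^u-w^l$ is split into positive and negative parts. A binary vector $z$ records the signs and which argument of each minimum is selected. For fixed $z$, the vector $u=(w,\hat w,w^u,w^l)\in\mathbb R^{4m}$ ranges over a possibly empty polytope

$$
P_z(\xi)=\{u:A_zu\le b_z(\xi)\},\qquad b_z\text{ affine}.
$$

Every point of $P_z(\xi)$ has $\hat w\in\mathcal U$ and $w=\min(\hat w,\xi)$. The $w$-parts of these points, over all $z$, form $\mathcal W(\xi)$.

### B. Compact form

The re-dispatch cost is

$$
Q(x,w)=\min_y\{d^\top y:Ey\le f-Rw-Dx\}\in[0,+\infty],
$$

where $+\infty$ means infeasibility. Its epigraph is a polyhedron, so $Q$ is convex and lower semicontinuous. With $C$ the convex quadratic first-stage cost and $\mathbb X$ the polytope of thermal decisions, the dispatch problem is

$$
J^*=\inf_{x\in\mathbb X,\ \xi\in\Xi}J(x,\xi),\qquad
J(x,\xi)=C(x,\xi)+\max_{w\in\mathcal W(\xi)}Q(x,w). \tag{2}
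$$

A decision is *robust feasible* if $J(x,\xi)<\infty$. The only assumption is that of [1].

**A1:** A robust feasible decision exists.

## III. Solution Algorithm

### A. Subproblems and bases

Let $V(x,w)$ be the least total slack that makes the re-dispatch constraints feasible. It is finite and convex, and it vanishes exactly when $Q(x,w)<\infty$. The feasibility-check problem (**FCP**) maximizes $V(x,\cdot)$ over $\mathcal W(\xi)$. If its value is zero, the subproblem (**SP**) maximizes $Q(x,\cdot)$. Either way, a finite convex function is maximized over each $P_z(\xi)$. As in [1], all optimization problems are solved exactly.

A *basis* $B$ is a value of $z$ together with $4m$ linearly independent rows of $A_z$. Solving those rows as equations defines an affine function $u_B(\xi)$ on all of $\Xi$. The number $K$ of bases is finite and independent of $\xi$.

**Proposition 1.** *If $u^*$ maximizes a finite convex function $\varphi$ on a polytope, so does every vertex $v$ of the smallest face containing $u^*$.*

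*Proof.* The point $u^*$ is relatively interior to that face, so $u^*=\lambda v+(1-\lambda)u'$ for some $u'$ in the face and $0<\lambda<1$. Then $\varphi(u^*)\le\lambda\varphi(v)+(1-\lambda)\varphi(u^*)$. ∎

Any $4m$ independent rows active at $v$ therefore give a *worst-case basis*: a basis $B$ such that $u_B(\xi)\in P_z(\xi)$ solves the FCP or SP in question. Any choice is allowed below, including the choices made by the degeneracy rules of [1].

### B. Master problem

A *scenario map* $\Pi(u,\xi)$ turns a basis solution into an RG output. For a set $\mathcal S$ of stored bases, the master problem (**MP**) is

$$
\min_{x\in\mathbb X,\ \xi\in\Xi}\ C(x,\xi)+\max_{B\in\mathcal S}Q\big(x,\Pi(u_B(\xi),\xi)\big). \tag{3}
$$

Two properties of $\Pi$ matter.

- **(P1)** $\Pi(u,\xi)=w$ whenever $u\in P_z(\xi)$ for some $z$.
- **(P2)** $\Pi(u,\xi)\in\mathcal W(\xi)$ for every $u\in\mathbb R^{4m}$ and $\xi\in\Xi$.

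The master problem of [1], with its recourse variables minimized out, is (3) with

$$
\Pi_{\rm clip}(u,\xi)=\max\big(-h,\min(w,\xi)\big).
$$

This map is continuous and satisfies (P1), but it need not satisfy (P2). We instead move every coordinate toward the forecast by the largest budget violation, and then apply the caps:

$$
\begin{aligned}
\tau(a)&=\max\Big\{0,\ \max_{I\in\mathcal I}\Big(\sum_{i\in I}|a_i|/h_i-\Gamma_I\Big)\Big\},\\
\rho(a)&=\max\big(a-\tau(a)h,\,0\big)+\min\big(a+\tau(a)h,\,0\big),\\
\Pi_{\rm sh}(u,\xi)&=\min\big(\rho(\hat w),\xi\big).
\end{aligned}\tag{4}
$$

**Proposition 2.** *The map $\Pi_{\rm sh}$ is continuous and satisfies (P1) and (P2).*

*Proof.* Continuity is clear. On $\mathcal U$ we have $\tau=0$, so $\rho$ is the identity there, which gives (P1).

For (P2), fix $a$ and $I$, and note that
$$|\rho_i(a)|/h_i=\max\{|a_i|/h_i-\tau(a),\,0\}.$$
If all these terms vanish on $I$, the budget for $I$ holds. Otherwise one term has dropped by the full $\tau(a)$ and none has grown. Their sum is then at most $\sum_{i\in I}|a_i|/h_i-\tau(a)\le\Gamma_I$. Hence $\rho(a)\in\mathcal U$. ∎

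**Remark.** Formula (4) consists of affine operations and $O(m)$ two-term maxima or minima. Their arguments are bounded, because $u_B$ is affine and $\Xi$ is compact. When $|p-q|\le M$, the relation $t=\max(p,q)$ is expressed by
$$p\le t\le p+M\zeta,\qquad q\le t\le q+M(1-\zeta),\qquad \zeta\in\{0,1\}.$$
So the MP is an MIQP with $O(m)$ binaries per stored basis, as in [1]. No bounds are imposed on $u_B(\xi)$ itself.

### C. Adaptive C&CG algorithm

**Algorithm 1** (scenario map $\Pi$, tolerance $\varepsilon\ge0$)

1. Set $N=1$ and $\mathcal S=\{0\}$, where $u_0\equiv0$ represents the forecast.
2. Solve the MP, obtaining $(x^N,\xi^N)$ and the value $LB_N$.
3. Solve the FCP at $(x^N,\xi^N)$. If its value is positive, go to Step 5.
4. Solve the SP and set $UB_N=J(x^N,\xi^N)$.
5. Take a worst-case basis $B_N$ for the problem just solved.
6. If the FCP value was zero and $|UB_N-LB_N|\le\varepsilon$, output $(x^N,\xi^N)$. Otherwise add $B_N$ to $\mathcal S$, increase $N$, and return to Step 2.

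With $\Pi=\Pi_{\rm clip}$, this is the algorithm of [1].

**Theorem 1.** *Assume A1.*

*(a) With $\Pi=\Pi_{\rm sh}$, Algorithm 1 stops within $K+1$ iterations. Its output is robust feasible and costs at most $J^*+\varepsilon$. In particular, for $\varepsilon=0$ it is an optimal solution of (2).*

*(b) The same holds for any run with $\Pi=\Pi_{\rm clip}$ such that, for some optimal $(x^*,\xi^*)$, every stored $B$ has $\Pi_{\rm clip}(u_B(\xi^*),\xi^*)\in\mathcal W(\xi^*)$.*

The proof is in Appendix A. The condition in (b) is automatic when $\Gamma_S\ge N_w$ and $\Gamma_T\ge T$, since then $\mathcal W(\xi)=[-h,\xi]$. The argument compares with earlier ones as follows.

1) **Original AC&CG [1].** We keep the counting of bases. The Farkas redundancy test, the three degenerate cases and the induction on upper bounds are unnecessary. So is the claim that stored scenarios remain extreme points, because membership in $\mathcal W(\xi)$ suffices.

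2) **Parametric and mapping-based C&CG [3], [4].** These keep scenarios admissible through dual solutions and optimality conditions. Here Proposition 2 does that directly, without convexity of $\mathcal W(\xi)$.

## IV. Illustrative Examples

### A. A single-bus system

Take one bus, one period and demand $30$. The remaining data are as follows.

- One thermal unit has output range $[0,30]$, upward reserve $r\in[0,20]$ and no downward reserve. All its cost coefficients equal $1$.
- Two RGs have forecasts $(10,10)$ and half-widths $h=(8,8\theta)$, where $\theta\in\{1/2,3/4\}$. Their pre-dispatch curtailment coefficients are $1$ and $2$.
- The real-time curtailment cost $\hat\xi_j^2$ is linearized as in [1], with breakpoints $0$ and $12$.
- The budgets are $\Gamma_S=3/4$ and $\Gamma_T=1$. (The worked example of [1] also has a fractional budget.)

Power balance fixes the thermal output at $10$, and we omit its constant cost. Writing $s=w_1+w_2$, we obtain

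$$
\begin{aligned}
&C=r+(8-\xi_1)^2+2(h_2-\xi_2)^2,\qquad
\mathcal U=\{a:|a_1|+|a_2|/\theta\le6\},\\
&Q=\max(-s,12s)\ \text{ if }-r\le s\le24,\qquad Q=+\infty\ \text{ otherwise}.
\end{aligned}\tag{5}
$$

### B. Failure of clipping

**Proposition 3.** *Run Algorithm 1 on (5) with $\Pi_{\rm clip}$, with $0\le\varepsilon<3/2$, and with any choice of worst-case bases. For $\theta=1/2$ it outputs a decision of cost $81$, although $J^*\le78$. For $\theta=3/4$ it never stops.*

Table I lists the runs, and Appendix B verifies them. The third basis causes the failure. At $\xi=h$ it yields the clipped scenario $(8,-2\theta)$, which violates the budget and overcharges the decision not to curtail. Formula (4) yields the admissible scenario $(4,0)$ instead.

**Table I.** Runs with clipping. Every iterate has $\xi_2=h_2$.

| $N$ | $(r,\xi_1)$ | $LB_N$ | $UB_N$ | $w$-part of $u_{B_N}(\xi)$ |
|---|---|---|---|---|
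| 1 | $(0,8)$ | $0$ | FCP positive | $(-6,0)$ |
| 2 | $(6,8)$ | $12$ | $78$ | $(6,0)$ |
| 3 | $(6,2)$ | $66$ | $66+48\theta$ | $(\xi_1,\theta(6-\xi_1))$ |
| 4, for $\theta=1/2$ | $(6,5)$ | $81$ | $81$ | (run stops) |
| $\ge4$, for $\theta=3/4$ | $(6,6.5)$ | $81.75$ | $80.25$ | $(6,0)$ |

**Remark.** In [1], clipping is printed as two equations, one with a minimum and one with a maximum. We have applied them successively, as the accompanying example and proof there do. Imposing them simultaneously forces the unclipped scenario into $[-h,\xi]$, and this also fails.

To see it, take $\theta=1/2$ and breakpoints $0$ and $20$, so that $12s$ becomes $20s$. The first two iterations again store $(-6,0)$ and $(6,0)$. The third MP then requires $\xi_1\ge6$, and the run stops at $\xi=h$ with cost $126$. By (B.1) below, the decision $r=6$, $\xi=(3,4)$ costs only $6+25+90=121$.

## V. Conclusion

We have re-examined the convergence theorem for AC&CG, with three findings.

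1) With clipping, the algorithm can be suboptimal or fail to terminate.

2) With clipping replaced by (4), it is finite and exact under A1 alone.

3) The proof needs only finitely many bases and a scenario map that fixes admissible scenarios and never produces inadmissible ones.

## Appendix

### A. Proof of Theorem 1

In case (a), (P2) shows that the objective of (3) is at most $J$ everywhere. In case (b), the hypothesis gives this inequality at $(x^*,\xi^*)$. In both cases,

$$
LB_N\le J^*<\infty. \tag{A.1}
$$

The MP attains its value, since its objective is lower semicontinuous on a compact set.

Let $w^N$ be the $w$-part of $u_{B_N}(\xi^N)$, and suppose that $B_N$ is already stored. By (P1), $w^N$ is one of the scenarios in (3) at $\xi^N$. Hence

$$
C(x^N,\xi^N)+Q(x^N,w^N)\le LB_N<\infty. \tag{A.2}
$$

A positive FCP value would give $Q(x^N,w^N)=\infty$. So the FCP value is zero, $w^N$ solves the SP, and the left side of (A.2) is $UB_N$. Then $UB_N\le LB_N\le J^*\le UB_N$, and the algorithm stops.

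Every nonterminal iteration therefore stores a new basis, so there are at most $K$ such iterations. On termination, (A.1) gives
$$J(x^N,\xi^N)=UB_N\le LB_N+\varepsilon\le J^*+\varepsilon<\infty.\qquad∎$$

### B. Proof of Proposition 3

*Worst cases.* Let $\xi_1>0$ and $\xi_2=h_2$. Since $\theta<1$, the least value of $s$ on $\mathcal W(\xi)$ is $-6$, attained only at $w=\hat w=(-6,0)$. The bound $s\le\min(\hat w_1,\xi_1)+\theta(6-|\hat w_1|)$ shows that $s$ is greatest only at

$$
w=\hat w=
\begin{cases}
(6,0),&\xi_1>6,\\
(\xi_1,\ \theta(6-\xi_1)),&0<\xi_1<6.
\end{cases}\tag{B.1}
$$

At the minimizer, and at the maximizer when $\xi_1>6$, no active row involves $\xi$. Every basis there gives a constant function.

In the second case of (B.1), the active rows express $w=\hat w=w^u-w^l$, $w^l=0$, $w_1=\xi_1$ and equality in the spatial budget. The displayed formula solves all of them identically in $\xi$, so every basis gives that formula. The choice of bases is thus immaterial.

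We will use $Q\ge12s$ together with

$$
(8-\xi_1)^2+12\xi_1=60+(\xi_1-2)^2,\qquad
2(h_2-\xi_2)^2+12\xi_2\ge12h_2-18\ge30. \tag{B.2}
$$

*Iteration 1.* The MP objective is nonnegative and vanishes only at $r=0$, $\xi=h$. There $V$ is a convex function of $s$ that vanishes exactly on $[0,24]$, so it is strictly decreasing for $s\le0$. The FCP returns $(-6,0)$.

*Iteration 2.* The new clipped scenario has $s\le-6$. From now on this forces $r\ge6$ and a re-dispatch cost of at least $6$. The unique MP solution is $r=6$, $\xi=h$, with value $12$. This iterate and all later ones pass the FCP, because their scenarios have $|s|\le6$. The SP returns $(6,0)$, and $UB_2=78$. In particular, A1 holds and $J^*\le78$.

*Iteration 3.* The MP objective is at least
$$
r+\big[(8-\xi_1)^2+12\min(6,\xi_1)\big]+\big[2(h_2-\xi_2)^2+12\min(0,\xi_2)\big].
$$
By (B.2), this is at least $6+60+0$, with equality only at $r=6$, $\xi=(2,h_2)$. The MP objective equals $66$ there. By (B.1), $UB_3=66+48\theta$, and the function $(\xi_1,\theta(6-\xi_1))$ is stored.

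*Iteration 4.* The new clipped scenario is $(\xi_1,\min\{\xi_2,\theta(6-\xi_1)\})$. Where the minimum equals $\xi_2$, (B.2) bounds the MP objective below by $96$. Elsewhere the objective is at least
$$
r+(8-\xi_1)^2+12\big(\xi_1+\theta(6-\xi_1)\big)+2(h_2-\xi_2)^2.
$$
Over $r\ge6$, this expression has the unique minimizer $r=6$, $\xi=(2+6\theta,h_2)$. Its value is $81$ for $\theta=1/2$ and $81.75$ for $\theta=3/4$. At that point the new scenario costs $66$ or $73.5$, respectively, and the older ones cost at most $60$ or $72$. So the bound is attained, and this point is the unique MP solution.

For $\theta=1/2$ we have $\xi_1=5$, and (B.1) gives $UB_4=6+9+66=81=LB_4$. The algorithm stops at cost $81$.

For $\theta=3/4$ we have $\xi_1=6.5$, and the SP returns $(6,0)$. Thus $UB_4=80.25$ and $|UB_4-LB_4|=3/2>\varepsilon$. The returned function is already stored, so the MP is unchanged and this iteration repeats forever.

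Finally, the linearization in [1] also confines unclipped scenarios to $[-h,h]$. All the MP solutions above satisfy that restriction, so adding it changes neither run. ∎

## References

[1] Y. Chen and W. Wei, "Robust generation dispatch with strategic renewable power curtailment and decision-dependent uncertainty," arXiv:2203.16251, 2022. Journal version: *IEEE Trans. Power Syst.*, vol. 38, no. 5, pp. 4640–4654, 2023.

[2] B. Zeng and L. Zhao, "Solving two-stage robust optimization problems using a column-and-constraint generation method," *Oper. Res. Lett.*, vol. 41, no. 5, pp. 457–461, 2013.

[3] B. Zeng and W. Wang, "Two-stage robust optimization with decision dependent uncertainty," preprint, 2022.

[4] R. Zhang, K. Qu, C. Zhao, and W. Huang, "Robust distribution network reconfiguration using mapping-based column-and-constraint generation," arXiv:2505.24677, 2025.

[5] G. Van Caelenberg, A. Stratigakos, and E. Spyrou, "Network-aware reserve procurement via decision-dependent adaptive robust optimization," arXiv:2611.26175, 2026.

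[6] Y. Zhang, Y. Su, and F. Liu, "On decision-dependent uncertainties in power systems with high-share renewables," arXiv:2507.03598, 2025.

[7] J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra, "Efficient projections onto the $\ell_1$-ball for learning in high dimensions," in *Proc. ICML*, 2008.
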